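# Network Navigation with Online Delays and Few Changeovers is Complete for XP Time in FPT Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A traveler in a public transport network learns at each station which departures are delayed, and must reach a destination against an adversary with a budget of delays. Depian et al. proved that deciding this game is PSPACE-complete and asked whether few changeovers or few delays make it tractable. We solve the game for journeys of at most $c$ legs in time $N^{O(c)}$ and polynomial space, where $N$ is the input length. Our main result is that, parameterized by $c$, it is complete for the class of all problems solvable simultaneously in XP time and FPT space. We also determine how well one can approximate the number of delays that defeats the traveler. On $n$ stations, the ratio $\min\{n-1,\lceil c/2\rceil\}$ is achievable in polynomial time, whereas the ratios $n-n^{\varepsilon}$ and $(1/2-\varepsilon)c$ are PSPACE-hard. Parameterized by the number of delays, the game is equivalent to model checking for first-order logic with positive unary transitive closure. The original model allows parallel connections and takes the length of a delay as part of the input, and our lower bounds use both.

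**Keywords:** temporal graphs · online delays · parameterized complexity · approximation

## 1 Introduction

Delays are a regular part of rail travel. Figures for April 2023 quoted by Depian et al. [4] put more than one in eight long-distance stops of Deutsche Bahn over a quarter of an hour off schedule. A careful passenger therefore reads the departure board at every changeover and replans. Before setting out, such a passenger wants to know how many delays this will absorb.

Depian et al. [4] formalized the question as the *Robust Connection Game* (RCG). Whenever the traveler reaches a station, an adversary postpones some of its departures, at most $x$ during the whole journey. The traveler then picks a connection. They showed that deciding the winner is PSPACE-complete and gave an algorithm with running time $n\cdot m^{O(x)}$ for $n$ stations and $m$ connections.

This leaves three hopes for practical planning: real journeys have few legs, an estimate of the tolerable number of delays would often suffice, and real journeys meet few delays. The first and third appear as open questions in [4]. We settle all three.

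*Few changeovers.* Limiting the journey to $c$ legs does not make the game tree small, because the adversary has exponentially many announcements in each round. We show that the adversary's best announcement can be built greedily, which gives time $N^{O(c)}$ and polynomial space on inputs of length $N$ (Section 3). Our main result is the converse. Any deterministic computation with $B^k$ steps and space $S$ can be written as a timetable of size polynomial in $B$, $k$ and $S$ in which every journey has $O(k)$ legs (Section 5). Hence RCG, parameterized by $c$ or by the lifetime, is complete for XP time in FPT space. If it were fixed-parameter tractable, then so would be *every* problem that has an XP algorithm using polynomial space.

*Estimates.* The reduction of Depian et al. depends on an exact count of the adversary's budget. We show that hardness survives a very large error in that count. The least budget that defeats the traveler can be approximated within $\min\{n-1,\lceil c/2\rceil\}$ in polynomial time (Section 4), and both terms are asymptotically optimal unless P = PSPACE (Section 5).

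*Few delays.* Parameterized by $x$, RCG is equivalent to model checking for first-order logic with positive unary transitive closure (Section 6). It therefore has no algorithm with running time $f(x)\cdot N^{O(1)}$ unless FPT = AW[∗]. Parameterized by $x+c$, it is W[1]-complete.

Our hard instances have unit traversal times. They use parallel connections, and their delay length is about a third of their lifetime.

**Related work.** Füchsle et al. [8] showed that the game is solvable in polynomial time if a delay is revealed only after boarding. In a companion paper [7] they studied routes fixed in advance, where the problem is NP-hard and W[1]-hard in the number of delays. The closest work to ours is [4]. From it we take the idea of storing information in a delayed arc and reading it by coming back after the scheduled departure. We know of no earlier parameterized hardness or approximation results for RCG.

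Bellitto et al. [1] studied a temporal version of the Canadian Traveller Problem [10], in which connections are cancelled. In their locally informed game the adversary must decide on the first visit to a vertex, and two cancellations already give NP-hardness. In RCG the adversary may add delays on later visits, and our exact algorithm rests on this. Our safe arcs are their forced edges, and the table of Section 4 is in the spirit of their dynamic program for acyclic graphs.

The class of XP time in FPT space appears in the work of Stockhusen and Tantau [12] as $\mathrm D[n^f,f\,\mathrm{poly}]$. XNLP-hard problems are conjectured to lie outside it [2]. We are not aware of an earlier natural complete problem for it. Our simulation uses the classical technique of cutting a computation into intervals and disputing one of them [11, 9, 5]. What is new is that a delay adversary can be forced to conduct this dispute, even with a far larger budget than the dispute requires.

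## 2 Preliminaries

**Temporal graphs.** A temporal graph $G=(V,E)$ has $n$ vertices and $m$ arcs. An arc $e$ has distinct endpoints $\operatorname{tail}(e)$ and $\operatorname{head}(e)$, a *time label* $t(e)$ and a *traversal time* $\lambda(e)$, both positive integers. Parallel arcs are allowed, also with equal labels. The *lifetime* $\tau$ is the largest label.

Fix a delay length $\delta\ge 1$. For a set $D$ of delayed arcs, let $\operatorname{dep}_D(e)=t(e)+\delta$ if $e\in D$, and $\operatorname{dep}_D(e)=t(e)$ otherwise. Let $\operatorname{arr}_D(e)=\operatorname{dep}_D(e)+\lambda(e)$ and $\operatorname{arr}(e)=\operatorname{arr}_\emptyset(e)$. The arcs *open* at vertex $v$ and time $t$ are
$$O(v,t)=\{e\in E \mid \operatorname{tail}(e)=v,\ t(e)\ge t\}.$$

**Parameterized complexity.** We follow [6], and all parameterized reductions are fpt-reductions. A problem with parameter $\kappa$ is in $\mathrm D[n^f,f\,\mathrm{poly}]$ if one deterministic algorithm decides inputs of length $N\ge2$ in time $N^{f(\kappa)}$ and space $f(\kappa)N^{O(1)}$, for a computable $f$. This class contains uniform XL. By exhaustive search it also contains AW[P], and thus AW[∗] and the W-hierarchy.

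### 2.1 The Robust Connection Game

A *state* $(v,t,D)$ consists of the traveler's vertex, the time, and a set $D$ of at most $x$ delayed arcs. An arc $e$ is *available* in this state if $\operatorname{tail}(e)=v$ and $\operatorname{dep}_D(e)\ge t$. The game starts in $(s,1,\emptyset)$, and each round has two steps.

1. The adversary enlarges $D$ to a set $C$ with $D\subseteq C\subseteq D\cup O(v,t)$ and $|C|\le x$.
2. The traveler picks an arc $e$ available in $(v,t,C)$. The new state is $(\operatorname{head}(e),\operatorname{arr}_C(e),C)$.

The traveler wins on reaching $z$ and loses if no arc is available.

> **Robust Connection Game (RCG)**
> *Input:* A temporal graph $G$, vertices $s,z$, and integers $0\le x\le m$ and $\delta,c\ge1$.
> *Question:* Can the traveler force a win within $c$ rounds, that is, with at most $c-1$ changeovers?

Departure times strictly increase during a play, and each equals $t(e)$ or $t(e)+\delta$ for some arc $e$. So the traveler takes at most $2\min\{m,\tau\}$ arcs, and we assume that $c$ is at most this number. Equality gives the problem of [4], which has no round limit.

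The *breaking number* $\beta$ is the least budget $x$ with which the adversary wins, or $\infty$ if there is none. An *$\alpha$-approximation* returns a value between $\beta$ and $\alpha\beta$.

## 3 Solving Robust Connection Game with Few Changeovers

Let $F_j(v,t,D)$ be true if the traveler can force a win from $(v,t,D)$ within $j$ rounds. We first show that the adversary never gains by announcing a delay early.

**Lemma 3.1.** *If $F_j(v,t,D)$ is true, $D\subseteq\hat D$ and $|\hat D|\le x$, then $F_j(v,t,\hat D)$ is true.*

*Proof.* We use induction on $j$. The cases $v=z$ and $j=0$ are clear. Suppose that the adversary enlarges $\hat D$ to $\hat C$. Then $C=D\cup(\hat C\cap O(v,t))$ is a subset of $\hat C$ and a legal choice in $(v,t,D)$. Let $e$ be a winning reply to $C$.

If $e\in C$, then $e\in\hat C$. If $e\notin C$, then $e$ is open because it is available, and so $e\notin\hat C$. Thus $e$ departs and arrives at the same times under $C$ and $\hat C$. By induction it is also a winning reply to $\hat C$. ∎

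Let $v\ne z$ and $j\ge1$. Call an arc $e$ *good* if it is available in $(v,t,D)$ and $F_{j-1}(\operatorname{head}(e),\operatorname{arr}_D(e),D)$ is true. The next lemma removes the adversary's choice from the recursion.

**Lemma 3.2.** *If no arc is good, then $F_j(v,t,D)$ is false. If $e$ is any good arc, then*
$$F_j(v,t,D)=\begin{cases}\text{true}&\text{if } e\in D \text{ or } |D|=x,\\ F_j(v,t,D\cup\{e\})&\text{otherwise.}\end{cases}$$

*Proof.* If no arc is good, the adversary wins by choosing $C=D$. Let $e$ be good. By Lemma 3.1, $e$ is a winning reply to every legal $C$ with $e\notin C\setminus D$. If $e\in D$ or $|D|=x$, this covers all legal sets.

Otherwise $e$ is open, and only the legal sets containing $e$ remain to be considered. These are exactly the legal sets in the state $(v,t,D\cup\{e\})$. ∎

To evaluate $F_j$, we test all arcs for goodness and apply Lemma 3.2. After at most $x+1$ repetitions we know the answer. This takes at most $(x+1)m$ evaluations of $F_{j-1}$, and each of the $c$ levels of the recursion stores one state. We obtain the following.

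**Theorem 3.3.** *RCG can be solved in time $((x+1)m)^{c}\cdot N^{O(1)}$ and polynomial space. Parameterized by $c$ or by $\tau$, it is in $\mathrm D[n^f,f\,\mathrm{poly}]$.*

## 4 Approximating the Breaking Number in Polynomial Time

We compare RCG with a relaxed game in which the adversary may use $y$ delays in every two consecutive rounds. Fix $y\in\{0,\dots,m\}$. We define a table with entries $\mu_j(v,t)\in\{0,\dots,y,\infty\}$. Informally, an entry is the number of delays that this adversary needs at $(v,t)$ when $j$ rounds remain.

Set $\mu_j(z,t)=\infty$ for all $j$, and $\mu_0(v,t)=0$ for $v\neq z$. For $v\ne z$ and $j\ge1$, call $r\in\{0,\dots,y\}$ *sufficient* if

- **(S1)** $\mu_{j-1}(\operatorname{head}(e),\operatorname{arr}(e)+\delta)\le y-r$ for all $e\in O(v,t)$, and
- **(S2)** the set $U=\{e\in O(v,t)\mid \mu_{j-1}(\operatorname{head}(e),\operatorname{arr}(e))>y-r\}$ has at most $r$ elements.

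Let $\mu_j(v,t)$ be the least sufficient $r$, or $\infty$ if there is none. Only the times $1$, $\operatorname{arr}(e)$ and $\operatorname{arr}(e)+\delta$ are needed, so the table can be filled in polynomial time.

**Observation 4.1.** *The value $\mu_j(v,t)$ does not increase when $t$ increases or $j$ decreases.*

*Proof.* Increasing $t$ shrinks $O(v,t)$, which preserves sufficiency. Moreover $\mu_0\le\mu_1$. If $\mu_{j-1}\le\mu_j$ everywhere, then every $r$ that is sufficient for $j+1$ rounds is sufficient for $j$ rounds. ∎

**Lemma 4.2.** *If $\mu_c(s,1)=\infty$, then the traveler wins against budget $y$.*

*Proof.* Let the traveler be at $(v,t)$ with $j$ rounds left, and let $d\le y$ count the delayed arcs whose tail is not $v$. The traveler maintains the invariant $\mu_j(v,t)+d>y$. It holds initially, and for $j=0$ it forces $v=z$.

Let $v\ne z$, and let $r$ count the delayed arcs with tail $v$ after the announcement. Then $r\le y-d<\mu_j(v,t)$, so $r$ is not sufficient. If (S1) fails for an arc, the traveler takes it. If (S2) fails, the traveler takes an undelayed arc of $U$. In both cases the entry of the new position exceeds $y-r$, where the first case uses Observation 4.1. The traveler has left $v$, so the new value of $d$ is at least $r$. ∎

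**Lemma 4.3.** *If $\mu_c(s,1)<\infty$, then the adversary wins with budget $\min\{n-1,\lceil c/2\rceil\}\cdot y$.*

*Proof.* The adversary keeps the current table entry finite, so that $z$ is never reached. Suppose that $v$ is first visited at time $t_0$ with $j_0\geq1$ rounds left. The adversary then delays the set $U$ that belongs to $r=\mu_{j_0}(v,t_0)$. On later visits to $v$, nothing is delayed.

Let the traveler leave $v$ along $e$, on any visit, with $j\le j_0$ rounds left. Then $e\in O(v,t_0)$, since $e$ is in $U$ or is undelayed and has not departed. Let $t'$ be the actual arrival time. By (S1) if $e\in U$, and by the definition of $U$ otherwise,
$$\mu_{j-1}(\operatorname{head}(e),t')\le\mu_{j_0-1}(\operatorname{head}(e),t')\le y-r.$$
So the entry stays finite. The current round costs at most $r$ delays and the next at most $y-r$. Hence $c$ rounds cost at most $\lceil c/2\rceil y$. Also, each of the $n-1$ vertices other than $z$ costs at most $y$. ∎

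Let $y$ be least with $\mu_c(s,1)<\infty$. Then $\beta\ge y$ by Lemma 4.2, and Lemma 4.3 bounds $\beta$ from above. If there is no such $y\le m$, then $\beta=\infty$. This proves the following.

**Theorem 4.4.** *The breaking number has a polynomial-time $\min\{n-1,\lceil c/2\rceil\}$-approximation.*

## 5 Robust Connection Game is Hard for XP Time in FPT Space

We introduce an intermediate game without times or budgets. We then translate it into RCG with a gap, and finally show that it simulates long computations in few moves.

### 5.1 The concession game

A *concession game* is an acyclic directed graph $H$ with a root. Some of its arcs are *claims* and the others are *ordinary*. Some of its sinks are *goals*. Each goal has a list of *requirements*, and each requirement is a set of claims.

A token starts at the root. At each node that is not a goal, the player *Skeptic* concedes any set of outgoing claims. The player *Prover* then moves the token along an arc that has not been conceded, and loses if there is none. A requirement is *met* if it contains a conceded claim. At a goal, Prover wins if and only if all its requirements are met. So a concession blocks a move now but may help Prover at the end.

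Let $h$ be the number of arcs on a longest path in $H$, and let $\ell$ be the largest length of a list. We put $L=2h+2\ell+3$.

### 5.2 Construction of the graph $G$

Let $H$ and integers $\nu\ge0$ and $g\ge2$ be given. The number $\nu$ will bound Skeptic's concessions, and $g$ controls the gap. Set
$$\sigma=\nu+g+1,\qquad W=g\sigma,\qquad x=W+\sigma,\qquad \delta=L+2g,\qquad T=\delta+L .$$
All traversal times are $1$. A *safe arc* consists of $gW$ parallel copies. Since $(g-1)x=(g^2-1)\sigma<gW$, an adversary with budget $(g-1)x$ always leaves one copy undelayed.

The traveler will play Prover, and delays will be concessions. At a goal the adversary challenges one requirement. The traveler answers by a round trip through a delayed claim of that requirement. A gadget that we call the amplifier rewards the complete round trip, but no part of it.

**Vertices.** We give ranks $\rho$ to the following vertices. Requirements in different lists or positions count as different.

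| Vertex | Rank |
|---|---|
| each node $v$ of $H$ | $1+2\cdot(\text{length of a longest path ending in } v)$ |
| $w_e$ for each claim $e$ | $\rho(\operatorname{tail}(e))+1$ |
| $a_R$ for each requirement $R$ | $2h+2$ |
| $u_R$ and $u'_R$ for the $i$-th requirement $R$ of a goal | $2h+2i+1$ and $2h+2i+2$ |
| $a_*$ | $L$ |

The remaining vertices are $b_1,\dots,b_g$, $z'$ and $z$. The start $s$ is the root of $H$. We call $a_*$ and the vertices $a_R$ *key vertices*.

**Early arcs.** The label of each of these arcs is the rank of its tail.

- An ordinary arc of $H$ becomes a safe arc.
- A claim $e=(v,v')$ becomes a single *claim arc* $v\to w_e$ and a safe arc $w_e\to v'$.
- A goal $v$ with requirements $R_1,\dots,R_i$ gets the path $v\to u_{R_1}\to u'_{R_1}\to\dots\to u_{R_i}\to u'_{R_i}\to z$. Each $u_R\to u'_R$ is a single *check arc*, and the other arcs are safe. For an empty list the path is $v\to z$.

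**Return arcs.** For each requirement $R$ and each $e\in R$, there is a safe arc $u_R\to\operatorname{tail}(e)$ with label $L$.

**Late arcs.** For each requirement $R$, there are safe arcs $w_e\to a_R$ for all $e\in R$, as well as $a_R\to u_R$ and $u'_R\to a_*$. The label of each is $\delta$ plus the rank of its tail.

Every early or late arc that does not end in $z$ leads to a vertex of higher rank.

**Amplifier.** For each $i\in\{1,\dots,g\}$ we add:

- a single arc to $b_i$ with label $T+2i$, called a *key*, from $a_*$ if $i$ is odd and from every $a_R$ if $i$ is even;
- a safe arc $b_i\to z$ with label $T+2i+1$;
- $W$ parallel *toll arcs* $b_i\to z'$ with label $T+\delta+2i+1$;
- if $i<g$, safe arcs with label $T+\delta+2i+1$ from $b_i$ to every vertex that has a key to $b_{i+1}$.

Finally, there is a safe arc $z'\to z$ with label $T+\delta+2g+2$. The lifetime is this label, which equals $3L+6g+2$. Comparing labels and using $\delta>2g$ gives the following.

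**Observation 5.1.** *An undelayed key reaches $b_i$ in time for the arc to $z$. A delayed key misses that arc, but arrives exactly in time for the other arcs leaving $b_i$. The safe arcs from $b_i$ to key vertices arrive exactly when a delayed key to $b_{i+1}$ departs, and after all undelayed keys have left. A toll arc reaches $z'$ in time for the arc to $z$ if and only if it is undelayed. Throughout, safe arcs are taken to be undelayed.*

**Lemma 5.2.** *If Prover wins $H$, then the traveler wins within $2L+2g$ rounds against budget $(g-1)x$.*

*Proof.* The traveler uses only undelayed copies of safe arcs. They follow Prover's winning strategy along undelayed early arcs, regarding a claim as conceded if its claim arc is delayed. In this way each vertex $v$ is reached by time $\rho(v)$, and the traveler comes to a goal whose requirements are all met.

The traveler follows the path of this goal. They reach $z$ unless the check arc of some requirement $R$ is delayed. In that case, let $e\in R$ be a conceded claim. From $u_R$ the traveler follows the walk
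$$u_R\to\operatorname{tail}(e)\to w_e\to a_R\to u_R\to u'_R\to a_* .$$
Its first arc is a return arc and arrives at time $L+1\le\delta$. Each further arc is a late arc, the delayed claim arc or the delayed check arc. It therefore departs at time $\delta$ plus the rank of its tail. Ranks increase along these arcs, so the walk is feasible and ends by time $T$.

At $a_R$ and at $a_*$ all keys are open. If the adversary leaves one of them undelayed, the traveler takes it and wins by Observation 5.1. Otherwise all keys of both vertices are delayed, and the traveler can follow
$$a_*\to b_1\to a_R\to b_2\to a_*\to b_3\to\dots\to b_g .$$
The adversary cannot delay all $gW$ toll arcs. So at some $b_i$ the traveler finds an undelayed one and wins through $z'$.

At most $L$ arcs of this journey depart by time $L$, at most $L-1$ depart between $\delta+1$ and $T-1$, and at most $2g+1$ depart later. ∎

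**Lemma 5.3.** *If Skeptic has a winning strategy in $H$ that concedes at most $\nu$ claims in every play, then the adversary wins with budget $x$, even without a round limit.*

*Proof.* Call the traveler *early* while the time is at most $L$. This holds exactly as long as they have used only undelayed early arcs. The adversary makes the following delays and no others.

1. When the traveler is early at a node of $H$, delay the claim arcs of the claims that Skeptic concedes.
2. If the traveler reaches a goal early, fix an unmet requirement $R^*$ of it. If they then reach $u_{R^*}$ early, delay its check arc.
3. When the traveler reaches a key vertex by time $T$, delay all keys of that vertex.
4. When the traveler reaches $b_i$, delay its toll arcs.

By rule 2, the traveler does not reach $z$ early. Afterwards the early arcs into $z$ have left, so any winning walk must pass through some $b_i$.

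We claim that rule 3 is applied to at most one vertex. Suppose that two key vertices are visited by time $T$. Keys depart after time $T$, and $a_*$ has no other outgoing arcs. So the first key vertex is some $a_R$, and the traveler continues to $u_R$. The return arcs have left by then, so the only way onward is a delayed check arc. Hence $R=R^*$, and the traveler was early at $u_R$ before visiting $a_R$.

The traveler entered $a_R$ from a vertex $w_e$ with $e\in R$. This visit to $w_e$ came after the early visit to $u_R$. Since $\rho(w_e)<\rho(u_R)$, the traveler was no longer early at $w_e$. The only arc into $w_e$ is the claim arc of $e$, so that arc was delayed. Then $e$ was conceded, which contradicts the choice of $R^*$. This proves the claim.

After time $T$, key vertices are entered only from the vertices $b_i$, when all undelayed keys have left. Together with rule 3, this shows that the traveler can use only delayed keys. Suppose that one of them takes the traveler to $b_i$. The arc from $b_i$ to $z$ has left, and the toll arcs lose by rule 4. Any other arc leads to a key vertex whose keys have the opposite parity. By the claim, none of those keys is delayed, so the traveler is stuck there.

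The four rules cost at most $\nu+1+g+W=x$ delays. ∎

### 5.3 Simulating a Turing machine

Fix a deterministic one-tape machine $M$, and an input on which it uses only the cells $1,\dots,S$. We assume that a halting configuration repeats forever, and that $M$ accepts in a unique state with its head on a blank first cell.

The *content* of a cell is its symbol, together with the state if the head is on it. Let $Q$ be the set of pairs consisting of a cell in $\{0,\dots,S+1\}$ and a possible content. Let $X_t\subseteq Q$ describe the configuration after $t$ steps. One element $q^*\in Q$ expresses acceptance.

The next content of a cell is determined by the contents of that cell and its neighbors, and cells $0$ and $S+1$ never change. So we can list $O(S)$ *rules* $(Y,q)$, with $Y\subseteq Q$, $|Y|\le3$ and $q\in Q$, such that
$$q\in X_{t+1}\iff Y\subseteq X_t\text{ for some rule }(Y,q).\tag{1}$$

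**Lemma 5.4.** *Given $B\ge2$ and $k\ge1$, one can construct a concession game with $L\le 2k+11$, in time polynomial in $S$, $B$ and $k$, with the following properties. If $q^*\in X_{B^k}$, then Prover wins. Otherwise Skeptic wins with at most $kB|Q|$ concessions.*

*Proof.* On level $i$ the players dispute an interval of $B^i$ steps. Skeptic must concede the configurations that cut it into $B$ parts, and Prover picks a part. A pointer remembers where the first configuration of the interval was conceded.

*Construction.* The nodes on level $i\in\{0,\dots,k\}$ are the triples $(i,p,q)$. Here $q\in Q$, and the *pointer* $p$ is $\bot$ or a pair $(i',j)$ with $i<i'\le k$ and $1\le j<B$. The root is $(k,\bot,q^*)$.

For a node $(i,p,q)$ with $i\ge1$, put $p_1=p$ and $p_j=(i,j-1)$ for $2\le j\le B$. Its outgoing arcs are:

- for each $1\le j<B$ and $q'\in Q$, a claim of *index* $j$ and *name* $(i,j,q')$ that leads to $(i-1,p_j,q')$;
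- an ordinary arc of index $B$ that leads to $(i-1,p_B,q)$.

For a node $(0,p,q)$, consider each rule $(Y,q)$.

- If $p=\bot$ and $Y\subseteq X_0$, add an ordinary arc to a goal without requirements.
- If $p=(i',j)$, add an ordinary arc to a goal with one requirement for each $q'\in Y$, namely the set of all claims named $(i',j,q')$.

The game has polynomial size, with $h\le k+1$ and $\ell\le3$.

*Offsets.* Along a play we track an *offset* $\theta$, initially $0$. Leaving level $i$ by an arc of index $j$ adds $(j-1)B^{i-1}$ to it. A claim named $(i,j,q')$ that leaves the current node is *true* if $q'\in X_{\theta+jB^{i-1}}$. An arc of index $1$ changes neither pointer nor offset. An arc of index $j+1\ge2$ sets the pointer to $(i,j)$ and adds $jB^{i-1}$. Hence the following always holds.

> (∗) If the pointer is $\bot$, then $\theta=0$. If it is $(i',j)$, then the claim named $(i',j,q')$ at the visited node of level $i'$ was true if and only if $q'\in X_\theta$.

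*The case $q^*\in X_{B^k}$.* Prover takes a true unconceded claim of least index, or the ordinary arc if there is none. This maintains $q\in X_{\theta+B^i}$ at each visited node $(i,p,q)$. It also ensures that, whenever the pointer is $(i',j)$, all true claims of index $j$ on level $i'$ were conceded.

On level $0$, equation (1) gives a rule $(Y,q)$ with $Y\subseteq X_\theta$. By (∗), its goal exists and all its requirements are met.

*The case $q^*\notin X_{B^k}$.* Skeptic concedes exactly the true claims, at most $B|Q|$ on each level. This maintains $q\notin X_{\theta+B^i}$.

On level $0$, equation (1) shows that every rule $(Y,q)$ contains some $q'\notin X_\theta$. If $p=\bot$, then $\theta=0$ and Prover has no move. If $p=(i',j)$, then by (∗) no claim named $(i',j,q')$ was conceded, since only one node of level $i'$ was visited. So every goal that Prover can enter has an unmet requirement. ∎

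### 5.4 Proving completeness and inapproximability

Apply the construction of Section 5.2 to the game of Lemma 5.4, with $\nu=kB|Q|$ and $c=2L+2g$. In time polynomial in $S$, $B$, $k$ and $g$, we obtain an instance with $c,\tau,\delta=O(k+g)$. By Lemmas 5.2 and 5.3, both with and without the round limit,
$$\beta>(g-1)x\ \text{ if $M$ accepts within $B^k$ steps},\qquad \beta\le x\ \text{ otherwise.}\tag{2}$$
In the following theorems, as in the definition of RCG, parallel arcs are allowed and $\delta$ is part of the input.

**Theorem 5.5.** *RCG parameterized by $c$ is complete for $\mathrm D[n^f,f\,\mathrm{poly}]$. So is RCG without a round limit, parameterized by the lifetime. Both statements hold for unit traversal times.*

*Proof.* Membership is Theorem 3.3. For hardness, take a problem decided in time $N^{f(\kappa)}$ and space $f(\kappa)N^{O(1)}$. A one-tape machine of the required form decides it in time $N^{O(f(\kappa))}$ and space $S=f(\kappa)N^{O(1)}$. Use (2) with $B=N$, a suitable $k=O(f(\kappa))$, and $g=2$. The traveler wins against budget $x$ if and only if the machine accepts, and $c$ and $\tau$ are $O(f(\kappa))$. ∎

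**Theorem 5.6.** *Let $0<\varepsilon<1/2$ be fixed. Even for unit traversal times:*

1. *It is PSPACE-hard to approximate $\beta$ within $n-n^\varepsilon$, also without a round limit.*
2. *It is PSPACE-hard to approximate $\beta$ within $(1/2-\varepsilon)c$.*
3. *If $\beta$ can be approximated within $(1/2-\varepsilon)c$ in time $f(c)N^{O(1)}$ for a computable $f$, then every problem in $\mathrm D[n^f,f\,\mathrm{poly}]$ is fixed-parameter tractable.*

*Proof.* Any approximation with ratio at most $g-1$ separates the two cases of (2). For a language in PSPACE, we take $S$ polynomial, $B=2$ and a suitable $k=O(S)$.

For the first statement, note that $n=n_0+g$, where $n_0$ depends only on $H$. Choose $g=(n_0+1)^{\lceil1/\varepsilon\rceil}$. Then $g-1=n-(n_0+1)\ge n-n^\varepsilon$.

For the second, choose $g=\lceil(L+1)/\varepsilon\rceil$. Then $\varepsilon c\ge L+1$, and so $g-1=c/2-(L+1)\ge(1/2-\varepsilon)c$.

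For the third, use the latter $g$ in the proof of Theorem 5.5. We still have $c=O(f(\kappa))$, with $f$ as in that proof. ∎

## 6 Robust Connection Game with Few Delays

We consider finite structures with a nonempty universe $A$ and relations of arity at most two. *Positive unary TC logic* builds formulas from atoms and negated atoms, including equality, using $\wedge$, $\vee$, $\exists$, $\forall$ and the operator
$$[\mathrm{TC}_{u,v}\,\psi](u_0,v_0).$$
This formula holds if some sequence of one or more elements leads from the value of $u_0$ to the value of $v_0$ such that $\psi$ holds for each consecutive pair $(u,v)$. The formula $\psi$ may have further free variables. A formula is *existential* if it uses neither $\forall$ nor TC.

*Model checking* asks whether a given structure satisfies a given sentence $\varphi$, with parameter $|\varphi|$. It is AW[∗]-complete for first-order sentences and W[1]-complete for existential ones [6]. The next lemma implements the usual evaluation game of a formula by concessions.

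**Lemma 6.1.** *Given a structure and a sentence $\varphi$ whose syntax tree has depth $d$, one can construct in polynomial time a concession game with the following properties. If $\varphi$ is true, then Prover wins. Otherwise Skeptic wins with at most $d$ concessions. If $\varphi$ is existential, then $L=O(|\varphi|)$.*

*Proof.* Assume that no variable is bound twice. Each occurrence $\psi$ of a subformula gets a node $[\psi]$, and $[\varphi]$ is the root. Some claims *assign* elements to variables. Let $K(v,a)$ be the set of claims that assign $a$ to $v$.

In the last four cases below, $\psi$ has a distinguished subformula $\psi'$. A *step* of $\psi$ is a node with exactly two outgoing arcs: a claim, and an ordinary arc to $[\psi']$. The *guard* of $\psi'$ is the set of the claims of all steps of $\psi$. Every goal built for $\psi$ requires the guards, where defined, of $\psi$ and of all subformulas containing $\psi$. Some goals have *extra* requirements. Arcs not called claims are ordinary.

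- **$\psi$ is an atom or a negated atom.** For each assignment $\gamma$ of its variables that satisfies it, $[\psi]$ has an arc to a goal with the extra requirements $K(v,\gamma(v))$.
- **$\psi=\psi_1\vee\psi_2$.** The node $[\psi]$ has arcs to $[\psi_1]$ and $[\psi_2]$.
- **$\psi=\psi_1\wedge\psi'$.** The node $[\psi]$ is a step whose claim assigns nothing and leads to $[\psi_1]$.
- **$\psi=\exists v\,\psi'$.** For each $a\in A$, the node $[\psi]$ has an arc to a step whose claim assigns $a$ to $v$ and leads to a goal.
- **$\psi=\forall v\,\psi'$.** The node $[\psi]$ is the first in a chain of $|A|$ steps, one assigning each $a\in A$ to $v$. Each claim leads to the next step, and the last leads to a goal.
- **$\psi=[\mathrm{TC}_{u,v}\,\psi'](u_0,v_0)$.** There are nodes $(a_0,i,a)$ for $a_0,a\in A$ and $0\le i<|A|$, and $[\psi]$ has arcs to all nodes $(a_0,0,a_0)$. Each $(a_0,i,a)$ has an arc to a goal with the extra requirements $K(u_0,a_0)$ and $K(v_0,a)$. If $i<|A|-1$, it also has, for each $a'\in A$, an arc to a step whose claim assigns $(a,a')$ to $(u,v)$ and leads to $(a_0,i+1,a')$.

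During a play, let $\alpha$ be the assignment made by the conceded claims. A concession at a step of $\psi$ forces the token to $[\psi']$. So no variable receives two values, and at most $d$ claims are conceded.

Suppose that $\varphi$ is true. Prover ensures that at each visited node $[\psi]$ all guards so far are met and $\psi$ is true under $\alpha$. At a disjunction, Prover picks a true disjunct. At a conjunction, both outcomes preserve the invariant. At an atom or negated atom, Prover enters the goal for $\alpha$ and wins. In the other cases, Prover follows the witness, the chain, or a shortest witnessing sequence. Each claim on this route extends $\alpha$ so that $\psi'$ is true. If one of them is conceded, the invariant holds at $[\psi']$. If none is, Prover reaches a goal whose requirements are all met.

Suppose that $\varphi$ is false. At each step, Skeptic concedes the claim if and only if $\psi'$ is false under $\alpha$ extended by that claim. If Prover moves to $[\psi']$ without a concession, the guard of $\psi'$ is unmet. Every goal that is still reachable requires this guard, so Skeptic wins by conceding nothing further.

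Otherwise, at each visited node $[\psi]$ the formula $\psi$ is false under $\alpha$. Then Skeptic stops Prover before the goal of any quantifier. If Prover reaches the goal of a TC formula from $(a_0,i,a)$, a valid sequence leads from $a_0$ to $a$. Hence $(a_0,a)\ne(\alpha(u_0),\alpha(v_0))$, and an extra requirement is unmet. At the goal of an atom or negated atom, $\gamma$ disagrees with $\alpha$, with the same effect.

Finally, each list has $O(|\varphi|)$ requirements, and without $\forall$ and TC each path has $O(|\varphi|)$ arcs. ∎

**Lemma 6.2.** *RCG parameterized by $x$ reduces to model checking for positive unary TC logic. RCG parameterized by $x+c$ reduces to model checking for existential sentences.*

*Proof.* The universe consists of the arcs and the *positions* $(v,t,j)$, where $0\le j\le c$ and $t$ is $1$ or a possible arrival time. Unary relations mark the start $(s,1,c)$ and the set $Z$ of positions at $z$. Binary relations record whether an arc is available at a position and whether it arrives at a position, separately for the delayed and the undelayed case. One more relation records that a position has one round fewer left than another.

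For $i\le x$, let the variables $d_1,\dots,d_i$ hold the distinct arcs of $D$. A quantifier-free formula $\mathrm{Move}_i(p,e,p')$ then says that $e$ is available at position $p$ and leads to position $p'$. Write $\mathrm{Win}_i(p)$ for $F_j(v,t,D)$, where $p=(v,t,j)$. Lemma 3.2 gives
$$\mathrm{Win}_i(p)\iff Z(p)\vee\exists e\,\exists p'\,\big(\mathrm{Move}_i(p,e,p')\wedge \mathrm{Ok}_i(p,e)\wedge \mathrm{Win}_i(p')\big).\tag{3}$$
Here $\mathrm{Ok}_x$ is always true. For $i<x$, the formula $\mathrm{Ok}_i(p,e)$ says that either $e\in D$, or $e\notin D$ and $\mathrm{Win}_{i+1}(p)$ holds with $d_{i+1}=e$.

Every move decreases $j$, so (3) unfolds to
$$\mathrm{Win}_i(p)\iff\exists p^*\Big(Z(p^*)\wedge\big[\mathrm{TC}_{u,u'}\,\exists e\,(\mathrm{Move}_i(u,e,u')\wedge \mathrm{Ok}_i(u,e))\big](p,p^*)\Big).$$
Using this for $i=x,\dots,0$ and evaluating $\mathrm{Win}_0$ at the start gives a sentence that depends only on $x$.

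Alternatively, substitute (3) into itself, keeping track of $j$ and using just $Z(p)$ when $j=0$. Each substitution decreases $j$ or increases $i$. This yields an existential sentence that depends only on $x$ and $c$. ∎

Conversely, apply Lemmas 5.2 and 5.3 to the game of Lemma 6.1, with $\nu=d$ and $g=2$. This reduces model checking to RCG in polynomial time with $x=3(d+3)$. For existential sentences we also have $c=O(|\varphi|)$.

The existence of a $k$-clique is expressed by an existential sentence of depth $O(k)$, using a balanced conjunction. Under the Exponential Time Hypothesis (ETH), $k$-Clique has no algorithm with running time $f(k)N^{o(k)}$ [3]. Altogether we obtain the following.

**Theorem 6.3.** *Allow parallel arcs and let $\delta$ be part of the input. Then RCG parameterized by $x$, with or without a round limit, is fpt-equivalent to model checking for positive unary TC logic. It is AW[∗]-hard, and under ETH it cannot be solved in time $f(x)N^{o(x)}$ for any computable $f$. Parameterized by $x+c$, RCG is W[1]-complete.*

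## 7 Conclusion

Several directions remain open. First, our simulation needs a delay long enough for the traveler to finish the dispute and come back. Does Theorem 5.5 hold for $\delta=1$, or do short delays put the problem in a smaller class? Second, the construction relies on a delayed departure being catchable later. If a delay only lengthens the traversal time, this form of memory disappears, and we do not know the exact complexity of that variant for few changeovers. Finally, the approximation ratio is now determined asymptotically in terms of $n$ and of $c$. It would be interesting to know whether a polynomial-time algorithm can achieve a ratio that depends only on $\beta$.
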